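# The Worst-Case FDR of Pooled Conformal Selection over K Treatment Arms: 3 log K for I.I.D. Units, 2^(K−1) for Exchangeable Units

Claude

*Autonomous unpublished manuscript*

## Abstract

With several treatments, reliable selection of conditional average treatment effect (CATE) predictions acts on individual–arm pairs. Every arm is calibrated on the same reference units, and the Benjamini–Hochberg (BH) procedure is applied to the pooled conformal $p$-values. We determine how far the false discovery rate (FDR) of this procedure can exceed its nominal level when all reliability labels are correct. For one arm, exchangeability gives exact control. For $K$ arms, the worst-case inflation factor is $(3+o(1))\log K$ if the units are i.i.d., but $(1+o(1))2^{K-1}$ if they are only exchangeable. We also find how the i.i.d. factor depends on the level and the number of candidates, and the order of the exchangeable worst case at every level. A simple guard on the BH cutoff restores finite-sample control at a cost that does not depend on $K$.

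## 1 Introduction

Selective deployment often involves more than one action. A clinic may have several drugs, and a platform several offers. A CATE model can be accurate for one of a person's options and inaccurate for another, so the natural objects to select are individual–arm pairs.

Lu, Chi and Zhang (2026) formulate reliable CATE selection as FDR control and propose Denoised Conformal Alignment (DCA). Their analysis starts from an oracle statement: with true error labels and one treatment arm, conformal calibration followed by BH controls the FDR (Jin and Candès, 2023; Gui et al., 2024). In their multi-treatment extension, each arm gets its own score and conformal $p$-values, and one BH step is run on all pairs. They give no guarantee for this extension. They observe FDR inflation with five treatment levels and attribute it to poor overlap and noisy proxies.

That explanation leaves a prior question open: *if every label were correct, how much FDR could pooling the arms cost by itself?*

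Existing results leave a wide gap. The $K$ $p$-values of one candidate may be arbitrarily dependent, which allows an inflation factor of about $\log K$ (Guo and Rao, 2008; Nguyen and Fithian, 2025). With $m$ candidates, the general upper bound is about $\log(mK)$ (Benjamini and Yekutieli, 2001). Upper bounds for independent blocks do not apply, because all candidates share the calibration units.

We show that the factor stays bounded as $m$ grows, and that it is larger than $\log K$. Its size depends on a distinction that is irrelevant for one arm, namely whether the units are i.i.d. or only exchangeable.

We make three contributions.

(i) For i.i.d. units, we find the worst-case FDR to first order as a function of $K$, $m$ and the level. The largest inflation factor is $3\log K+O(\log\log K)$.

(ii) For exchangeable units, such as a fixed data set split at random, the largest factor is $2^{K-1}+O(K)$. We also determine the worst-case FDR up to constants for every $K$ and every level.

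(iii) We show that the excess comes from small BH cutoffs, and obtain a guarded procedure with finite-sample FDR control for every $K$.

## 2 Preliminaries and Problem Formulation

There are $K\ge2$ active arms and a control arm. (Lu et al. count the control, so their $K$ is our $K+1$.) Arm $k$ has a CATE $\tau_k$, a predictor $\hat\tau_k$, a tolerance $c_k>0$ and an alignment score $g_k$. We condition on the training data, so these are fixed.

Units $1,\dots,n$ are used for calibration and units $n+1,\dots,n+m$ are candidates. Put
$$S_{ik}=g_k(X_i),\qquad L_{ik}=\mathbb 1\{|\hat\tau_k(X_i)-\tau_k(X_i)|\ge c_k\},\qquad W_i=(S_{ik},L_{ik})_{k\in[K]}.$$
A pair is *null*, or unreliable, if $L_{ik}=1$. Small scores suggest reliability.

**Assumption 2.1 (Exchangeable units).** The vectors $W_1,\dots,W_{n+m}$ are exchangeable. Within each arm, the scores are almost surely distinct.

**Assumption 2.2 (I.i.d. units).** In addition, the $W_i$ are independent.

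Ties can be broken at random. Neither assumption restricts the dependence between the arms of one unit. Every such law arises in a causal model with perfect overlap: take $X=W$, $\hat\tau_k=0$, $\tau_k=c_kL_k$, and assign treatment uniformly.

**Pooled selection.** The oracle $p$-value of candidate $j$ in arm $k$ is
$$p_{jk}=\frac{r_{jk}}{n+1},\qquad r_{jk}=1+\sum_{i=1}^nL_{ik}\mathbb 1\{S_{ik}\le S_{n+j,k}\}.$$
Pooled BH applies BH (Benjamini and Hochberg, 1995) at level $\alpha\in(0,1)$ to these $mK$ values. In terms of ranks, let
$$\nu=n+1,\qquad \kappa=\frac{mK}{\alpha\nu},\qquad R(h)=\#\{(j,k):r_{jk}\le h\}.$$
The selected set is
$$\mathcal S=\{(j,k):r_{jk}\le\hat h\},\qquad \hat h=\max\{h\in\mathbb Z_{\ge0}:R(h)\ge\kappa h\}. \tag{1}$$
The false discovery proportion (FDP) is the number of null pairs in $\mathcal S$ divided by $|\mathcal S|\vee1$. The FDR is its expectation.

**Definition 2.3 (Worst-case FDR).** Let $\mathrm{FDR}^*_{\rm iid}(K,m,\alpha)$ be the supremum of the FDR over all $n$ and all laws satisfying Assumption 2.2. Let $\mathrm{FDR}^*_{\rm ex}(K,\alpha)$ be the supremum over all $n,m$ and all laws satisfying Assumption 2.1.

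Throughout, $C$ is an absolute constant that may change between occurrences, and $\log_+=\max\{\log,0\}$.

## 3 Methodology: Guarded Pooled Selection

### 3.1 Why Pooling Loses Exact Control

Exact control for one arm rests on one fact: whenever a given candidate is falsely selected, it has the same effect on the cutoff. With several arms, the effect can vary in two ways.

**Its own selections.** The candidate adds between $1$ and $K$ pairs to $R(h)$.

**Its absence from calibration.** Suppose the candidate is a low-scoring null on a set $B$ of arms. Because it is not a calibration unit, the other candidates' ranks on exactly these arms can be smaller by one.

Lemma B.1 shows that the candidate affects the cutoff in no other way. For a false selection in a given arm there are $2^{K-1}$ possible sets $B$. Each can lead to a different cutoff, and each cutoff can use up the whole error budget. Whether this happens depends on whether sampling noise hides such small changes.

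### 3.2 A Guard on the Cutoff

At large cutoffs, the number of null pairs below the cutoff concentrates in each arm separately. Dependence between arms then has little effect. This suggests discarding selections made at small cutoffs.

**Algorithm 1 (Guarded pooled BH).** The inputs are the $p$-values, a level $\alpha$ and a guard $t_0\in(0,1)$.

1. Set $\gamma=2\sqrt{(1/m+1/\nu)/t_0}$ and $\alpha'=\alpha/(1+\gamma)$.
2. Compute $\mathcal S$ and $\hat h$ from (1) at level $\alpha'$.
3. Return $\mathcal S$ if $\hat h\ge t_0\nu$, and the empty set otherwise.

## 4 Theoretical Analysis

We treat (i) i.i.d. units in Theorem 4.1, (ii) exchangeable units in Theorem 4.2, and (iii) the guarded procedure in Proposition 4.3. All proofs are in Appendix B.

### 4.1 Logarithmic Inflation for I.I.D. Units

Define
$$Q=K\min\{m,1/\alpha\},\qquad \Lambda=\min\{\log Q,\ 2\log K+\log_+(Q/m)\}.$$

**Theorem 4.1 (I.i.d. units).** For all $K\ge2$, $m\ge1$ and $\alpha\in(0,1)$,
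$$1-\exp\{-\alpha(\Lambda-C\log\log 3K)\}\ \le\ \mathrm{FDR}^*_{\rm iid}(K,m,\alpha)\ \le\ \alpha(\Lambda+C).$$
In particular, as $K\to\infty$,
$$\sup_{m,\alpha}\frac{\mathrm{FDR}^*_{\rm iid}(K,m,\alpha)}{\alpha}=3\log K+O(\log\log K).$$

Since $\log K\le\Lambda\le3\log K$, the worst-case FDR is $(1+o(1))\alpha\Lambda$ whenever $K\to\infty$ and $\alpha\log K\to0$, uniformly in $m$. The main regimes are as follows.

| Regime | $\Lambda$ |
|---|---|
| $m\le\min\{K^2,1/\alpha\}$ | $\log(mK)$ |
| $\alpha\ge1/K$ and $m\ge1/\alpha$ | $\log(K/\alpha)$ |
| $K^2\le m\le1/\alpha$ | $3\log K$ |
| $\alpha\le1/K$ and $m\ge K/\alpha$ | $2\log K$ |

In the first regime, i.i.d. units are as unfavorable, to first order, as arbitrarily dependent $p$-values.

The constant $3$ comes from two ranges of selection sizes. One candidate changes the count by at most $K$, which matters only if the count fluctuates by less than $K$. This is possible when at most $K^2$ pairs are selected. It is possible again when between $m$ and $mK$ pairs are selected, because every candidate can then contribute the same number of arms. The two ranges have logarithmic lengths $2\log K$ and $\log K$. All other scales together contribute a constant.

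### 4.2 Exponential Inflation for Exchangeable Units

**Theorem 4.2 (Exchangeable units).** For every $K\ge2$ the following hold.

(a) For every $\alpha$,
$$\mathrm{FDR}^*_{\rm ex}(K,\alpha)\le\alpha\min\{2^{K-1}+CK,\ (K+1)2^{K-2},\ 5+\log(K/\alpha)\}.$$

(b) $\liminf_{\alpha\to0}\mathrm{FDR}^*_{\rm ex}(K,\alpha)/\alpha\ge2^{K-1}$.

(c) For every $\alpha$, $\mathrm{FDR}^*_{\rm ex}(K,\alpha)\ge C^{-1}\min\{1,\ \alpha2^K,\ \alpha\log(K/\alpha)\}$.

Thus the largest inflation factor is $2^{K-1}+O(K)$, and (c) is tight up to a constant. The lower bound (b) uses a fixed population split at random into calibration and candidate sets. Its calibration counts are almost deterministic, so the absence of one unit is decisive. I.i.d. sampling adds enough noise to hide that absence.

### 4.3 Finite-Sample Control with the Guard

**Proposition 4.3 (Guarded selection).** Under Assumption 2.1, Algorithm 1 has the following properties for every $K$.

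(a) Its FDR is at most $\alpha$.

(b) It agrees with pooled BH at level $\alpha'$ whenever the latter selects at least a fraction $(t_0+1/\nu)/\alpha'$ of all pairs.

(c) Suppose it is calibrated with proxy labels $\check L_{ik}$, and the vectors $(W_i,\check L_{i1},\dots,\check L_{iK})$, $i\le n+m$, are exchangeable. Then its FDR for the true labels is at most $\alpha(1+\Delta/t_0)$, where $\Delta=K^{-1}\sum_k\mathbb P(L_{1k}=1,\check L_{1k}=0)$.

With $t_0=(1/m+1/\nu)^{1/2}$ and $n,m\to\infty$, we have $\alpha'\to\alpha$, and the guard removes only selections of vanishing relative size. Neither cost depends on $K$.

## 5 Discussion and Limitations

The oracle guarantee behind DCA does not extend to its multi-treatment version, and better proxies or better overlap cannot restore it. A constant correction to the level must be about $3\log K$ for i.i.d. units and about $2^{K-1}$ for exchangeable units. The guard avoids both corrections.

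These are worst-case results over scores and levels, and we report no experiments. The factor $3\log K$ needs $\alpha$ of about $K^{-2}$ or less. The factor $2^{K-1}$ needs $\log(1/\alpha)$ of order $2^K$, although the two sampling models differ in order as soon as $\log(1/\alpha)\gg\log K\to\infty$. We do not claim that pooling caused the inflation observed by Lu et al. Lemma B.2(b) suggests that, for large selections, the proxies are the more likely cause. Exact constants for small $K$ remain open. For $K=2$, the exchangeable factor lies between $2$ and $3$.

## Appendix A. Related Work

**Conformal selection.** With one hypothesis per unit, exact control is due to Bates et al. (2023) and Jin and Candès (2023). Lemma B.1 extends the latter's leave-one-out argument. For hierarchical data, Lee and Ren (2025) give a counterexample to BH and a remedy based on e-values. Their model assumes exchangeability within groups, which treatment arms need not satisfy.

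Hao et al. (2025, Theorem 4.1) state exact control for a pooled BH step over unit–condition pairs. For general scores this cannot hold. The all-null example in Appendix B.6 is a counterexample, with nonconformity scores $S_k+2\cdot\mathbb 1\{y\in I_k\}$ for their target intervals $I_k$.

**BH under dependence.** The harmonic bound of Benjamini and Yekutieli (2001) is sharp under arbitrary dependence (Guo and Rao, 2008), and Lemma B.2(a) is a local form of it. Logarithmic bounds in $1/\alpha$ go back to Su (2018).

The closest work is Nguyen and Fithian (2025), who bound the FDR of BH under a dependency graph. Their block construction gives the factor $\log K$, and we reuse it. Shared calibration makes our dependency graph complete, so their upper bounds do not exploit the unit structure. Lei (2026) and Lim (2026) study inflation for Gaussian statistics and for weighted conformal $p$-values. To our knowledge, the constants $3\log K$ and $2^{K-1}$, and the separation between the two sampling models, are new.

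**Tools.** The urn representation in Lemma B.2(b) is standard (Gazin et al., 2024). The guard is a simple relative of simultaneous FDP bounds (Song et al., 2026). The counting step in Lemma B.3 follows the Littlewood–Offord idea of Erdős (1945).

## Appendix B. Proofs for Section 4

### B.1 Notation and standard facts

Write $N=n+m$, and $\mathbb E[Z;E]$ for $\mathbb E[Z\mathbb 1_E]$. We use three facts.

**(F1)** A binomial or hypergeometric variable with variance $\sigma^2$ has all point probabilities at most $1/\sigma$. This holds for sums of independent Bernoulli variables (Baillon et al., 2016), and hypergeometric laws are of this form (Vatutin and Mikhailov, 1982).

**(F2)** If $V_1,\dots,V_d$ are i.i.d. uniform on $(0,\lambda)$ and $d\le\lambda$, then $\mathbb P(V_{(i)}\le i\text{ for some }i)=d/\lambda$ (Simes, 1986).

**(F3)** A sum of weights in $[0,K]$ over a sample drawn without replacement has variance at most $K$ times its mean. This holds because the inclusion indicators are negatively correlated.

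### B.2 A leave-one-unit-out representation

Fix a candidate $j$. The *bag* is the unordered set $\{W_1,\dots,W_n,W_{n+j}\}$. Let $\mathcal G_j$ be generated by the bag and the other candidates. Let $F_k(s)$ be the number of bag units that are null in arm $k$ with score at most $s$.

For $B\subseteq[K]$, $0\le u\le K$ and integers $h\ge1$, define
$$a_B(h)=\sum_{l\ne j}\sum_{k=1}^K\mathbb 1\big\{F_k(S_{n+l,k})\le h-1+\mathbb 1\{k\in B\}\big\},$$
$$h_{B,u}=\max\big(\{0\}\cup\{h\ge1:a_B(h)+u\ge\kappa h\}\big).$$
Both are $\mathcal G_j$-measurable and nondecreasing in $B$.

**Lemma B.1.** Under Assumption 2.1:

(a) $\mathbb P(L_{n+j,k}=1,\ r_{jk}=s\mid\mathcal G_j)\le1/\nu$ for all $k$ and $s$.

(b) Suppose $\hat h\ge1$. If $j$ is selected in $u$ arms, and $B$ is the set of arms in which it is falsely selected, then $\hat h=h_{B,u}$.

*Proof.* (a) Given $\mathcal G_j$, candidate $j$ is a uniform member of the bag. At most one member is the $s$-th lowest null in arm $k$.

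(b) Let $B(h)=\{k:L_{n+j,k}=1,\ r_{jk}\le h\}$ and $u(h)=\#\{k:r_{jk}\le h\}$. For $l\ne j$,
$$r_{lk}=1+F_k(S_{n+l,k})-L_{n+j,k}\mathbb 1\{S_{n+j,k}\le S_{n+l,k}\}.$$
So $r_{lk}\le h$ holds if $F_k(S_{n+l,k})<h$ and fails if $F_k(S_{n+l,k})>h$. In the case of equality, it holds exactly when $j$ is among the $h$ lowest nulls of the bag in arm $k$, that is, when $k\in B(h)$. Hence
$$R(h)=a_{B(h)}(h)+u(h).$$
Taking $h=\hat h$ gives $h_{B,u}\ge\hat h$. Since $B(h)$ and $u(h)$ are nondecreasing, it follows that $R(h_{B,u})\ge a_B(h_{B,u})+u\ge\kappa h_{B,u}$. Thus $\hat h\ge h_{B,u}$. ∎

### B.3 Bounds on ranges of cutoffs, and proof of Proposition 4.3

**Lemma B.2.** Under Assumption 2.1:

(a) For $0<a\le b$, $\ \mathbb E[\mathrm{FDP};\ |\mathcal S|\ge\kappa a,\ \hat h\le b]\le\alpha(1+\log(b/a))$.

(b) For $b>0$, $\ \mathbb E[\mathrm{FDP};\ \hat h\ge b]\le\alpha\big(1+2\sqrt{(1+\nu/m)/b}\big)$.

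*Proof.* (a) On this event, a null pair of rank $r$ contributes at most $\mathbb 1\{r\le b\}/(\kappa\max\{r,a\})$ to the FDP. By Lemma B.1(a), the total expectation is at most
$$\frac{mK}{\kappa\nu}\int_0^b\frac{ds}{\max\{s,a\}}=\alpha(1+\log(b/a)).$$

(b) In arm $k$, list the null units by score, followed by the non-null units by score. The calibration units cut this list into $\nu$ gaps. Let $V_k(h)$ be the number of candidates in the first $h$ gaps. It is at least the number of null candidates with $r_{jk}\le h$.

The vector of gap sizes is uniform over the nonnegative integer vectors with sum $m$. Hence $V_k(h)/h$, for $1\le h\le\nu$, is a reverse martingale with mean $m/\nu$. Also, $V_k(h)$ is beta-binomial, with
$$\operatorname{Var}V_k(h)=m\,\frac h\nu\Big(1-\frac h\nu\Big)\frac{\nu+m}{\nu+1}\le h\,\frac{m^2}{\nu^2}\Big(1+\frac\nu m\Big).$$
As $\hat h\le\alpha\nu$, we may assume $b\le\nu$. Doob's $L^2$ inequality gives
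$$\mathbb E\max_{b\le h\le\nu}\frac{V_k(h)}h\le\frac m\nu\Big(1+2\sqrt{(1+\nu/m)/b}\Big).$$
Finally, $\mathrm{FDP}\le\sum_kV_k(\hat h)/(\kappa\hat h)$ when $\hat h\ge1$. ∎

Set $h_-=\max\{1,1/\kappa\}$ and $h_+=\max\{1,\nu/m\}$. Since $\nu/m=K/(\alpha\kappa)$, we have $1\le h_+/h_-\le K/\alpha$. Every nonempty selection has $|\mathcal S|\ge\kappa h_-$.

By Lemma B.2, the event $\hat h\le h_+$ contributes at most $\alpha(1+\log(K/\alpha))$, and the event $\hat h\ge h_+$ at most $4\alpha$. Part (a) with $a=1/\kappa$ and $b=mK/\kappa$ also gives $\mathrm{FDR}\le\alpha(1+\log(mK))$. Therefore
$$\mathrm{FDR}\le\alpha(5+\log Q). \tag{2}$$

*Proof of Proposition 4.3.* Here $\kappa=mK/(\alpha'\nu)$. Part (a) is Lemma B.2(b) at level $\alpha'$ with $b=t_0\nu$. Part (b) follows from $|\mathcal S|\le R(\hat h+1)<\kappa(\hat h+1)$.

For (c), part (a) bounds the FDR for the proxy labels by $\alpha$. Every other false selection has $L=1$ and $\check L=0$. The expected number of such candidate pairs is $mK\Delta$, and a nonempty output has size at least $mKt_0/\alpha'$. ∎

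### B.4 Near misses of the BH boundary are rare

Fix a candidate $j$, an integer $x\ge1$ and a nonempty integer interval $I\subseteq[x,2x)$. Put
$$\Psi_B(I)=\max_{h\in I}\{a_B(h)-\kappa h\}.$$
The first lemma limits the effect of the candidate's own selections. The second limits the effect of its absence from calibration, and is the only place where the upper bounds use independence.

**Lemma B.3.** Let Assumption 2.1 hold, and put $y=\kappa x$. If $x\le\nu/m$ and $y\le m/40$, then for every $B$,
$$\mathbb P(-K\le\Psi_B(I)<0)\le C\Big(\frac K{\sqrt y}+\frac Kx+\alpha K\Big).$$

*Proof.* Call the event $E$. We may assume $y\ge16K^2$ and $x\ge4$, since otherwise the bound is trivial. Then $m\ge640K^2$.

Condition on the unordered set of all $N$ units. The set $\mathcal T$ of candidates other than $j$ is a uniform subset of size $m-1$, and the bag is its complement.

**Step 1: Fix the calibration ranks.** Let $G$ consist of the $4x$ lowest-scoring nulls of each arm, or all its nulls if there are fewer. Let $Z=|\mathcal T\cap G|$. Then
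$$\mathbb EZ\le4xKm/\nu\le\min\{4K,\ 4\alpha y\}.$$
By Markov's inequality, $Z\le2x$ and $KZ\le y/4$, except with probability $2K/x+16\alpha K$. Condition on a value of $\mathcal T\cap G$ that satisfies both bounds.

The functions $\min\{F_k,2x\}$ are now fixed. Hence, for $h\in I$,
$$a_B(h)=w_G(h)+\Sigma(h),\qquad \Sigma(h)=\sum_{l\in\mathcal T\setminus G}w_l(h).$$
Here $w_G(h)\in[0,y/4]$ and $w_l(h)\in\{0,\dots,K\}$ are fixed and nondecreasing in $h$.

The set $\mathcal T\setminus G$ is a uniform sample of $m'=m-1-Z\ge m/2$ out of $N'=N-|G|$ units. Since $|G|\le4KN/m\le N/2$, the sampling fraction satisfies $f=m'/N'\le2/x\le1/2$. Write $\mu(h)=\mathbb E\Sigma(h)$. By (F3), $\operatorname{Var}\Sigma(h)\le K\mu(h)$.

**Step 2: Locate the mean.** Let $h^*=\max I$. On $E$ we have $\Sigma(h^*)<2y$. If $\mu(h^*)>4y$, Chebyshev's inequality bounds the probability of this by $K/y$. So assume $\mu(h^*)\le4y$.

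Let $I'=\{h\in I:\mu(h)\ge y/4\}$. Apply Chebyshev's inequality at the largest element of $I\setminus I'$, if there is one. Except with probability $4K/y$, every $h\in I\setminus I'$ has $\Sigma(h)<y/2$, and therefore $a_B(h)-\kappa h<-y/4\le-K$. It remains to treat $I'\ne\emptyset$ and bound the probability of
$$E'=\{-K\le\Psi_B(I')<0,\ \ \Sigma(h^*)<2y\}.$$

**Step 3: Choose a class of comparable weights.** Let $h_*=\min I'$. For $q=1,2,4,\dots$ with $q\le K$, let $\mathcal C_q=\{l\notin G:q\le w_l(h_*)<2q\}$. Since $y/4\le\mu(h_*)\le\sum_q2qf|\mathcal C_q|$, some $q$ satisfies
$$f|\mathcal C_q|\ge y/(16q^2).$$
Fix this $q$, and let $\mathcal C_0=\{l\notin G:w_l(h^*)=0\}$. At most $4y/f\le N'/5$ units lie outside $G\cup\mathcal C_0$.

Condition further on which units outside $\mathcal C_q\cup\mathcal C_0$ belong to $\mathcal T$. The event $E'$ is possible only if the number $d$ of draws left for $\mathcal C_q\cup\mathcal C_0$ satisfies $d\ge m'-2y\ge m'/2$.

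In that case $Z'=|\mathcal T\cap\mathcal C_q|$ is hypergeometric. Its mean is at least $f|\mathcal C_q|/2$, its success fraction is at most $1/4$, and its sampling fraction is at most $5/8$. Thus
$$\operatorname{Var}Z'\ge f|\mathcal C_q|/8\ge y/(128q^2).$$

**Step 4: Count the admissible values.** Generate $\mathcal T\cap\mathcal C_q$ as the first $Z'$ elements of an independent uniform ordering of $\mathcal C_q$, and condition on the ordering. Units in $\mathcal C_0$ have weight zero on $I$. So $\Psi_B(I')$ is a function of $Z'$ that increases by at least $q$ at each step.

At most $K/q+1\le2K/q$ values of $Z'$ place it in $[-K,0)$. By (F1), each has probability at most $Cq/\sqrt y$. Their total is at most $CK/\sqrt y$. ∎

**Lemma B.4.** Under Assumption 2.2,
$$\mathbb P\big(\Psi_{[K]}(I)\ge0>\Psi_\emptyset(I)\big)\le C\Big(\frac K{\sqrt x}+\frac{K^2x}\nu\Big).$$

*Proof.* We may assume $16K^2\le x\le\nu/8$. Condition on the candidates other than $j$. The bag is an i.i.d. sample of size $\nu$.

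**Step 1: Pass to order statistics.** Let $H_k(s)=\mathbb P(L_{1k}=1,S_{1k}\le s)$. Order arm $k$ with nulls first, as in Lemma B.2(b), and let $U_{ik}$ be the probability integral transform of bag unit $i$ in this order. Each $U_{ik}$ is uniform on $(0,1)$. For each fixed $s$, almost surely $F_k(s)=\#\{i:U_{ik}\le H_k(s)\}$.

So $F_k(s)\le h-1$ exactly when the order statistic $U_{k,(h)}$ exceeds $H_k(s)$. There is therefore one coordinatewise nondecreasing function $\Phi$ with
$$\Psi_\emptyset(I)=\Phi\big((U_{k,(h)})_{k\in[K],h\in I}\big),\qquad \Psi_{[K]}(I)=\Phi\big((U_{k,(h+1)})_{k\in[K],h\in I}\big).$$

**Step 2: Perturb the sample.** Let $\delta=x/(2\nu)$. Operation $k$ picks uniformly a unit with $U_{ik}\le\delta$, if there is one. It replaces that unit's whole vector by a fresh draw conditioned on $U_{ik}>\delta$.

Applied to an i.i.d. sample, this changes the number of such units from $D\sim\mathrm{Bin}(\nu,\delta)$ to $(D-1)_+$. It preserves the law of the sample given that number. By unimodality and (F1), the law moves by at most $\max_i\mathbb P(D=i)\le C/\sqrt x$ in total variation.

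Apply operations $1,\dots,K$ in turn to obtain $U'$. Markov kernels contract total variation, so the triangle inequality shows that the laws of $U'$ and $U$ are within $CK/\sqrt x$.

**Step 3: The perturbation shifts every arm.** Consider two conditions:

- In each arm, the original sample has between $1$ and $x$ values in $[0,\delta]$, and at least $2x$ values in $[0,8\delta]$.
- No replacement vector has a coordinate in $[0,8\delta]$.

By Chebyshev's inequality and a union bound, both hold except with probability $3K/x+8K^2x/\nu$.

When they hold, each arm loses an original value in $[0,\delta]$, at its own operation or earlier, and gains no value in $[0,8\delta]$. For $h\in I$ we have $U_{k,(h+1)}\in(\delta,8\delta]$. Hence $U'_{k,(h)}\ge U_{k,(h+1)}$ for all $k$ and all $h\in I$. It follows that
$$\mathbb P(\Psi_{[K]}(I)\ge0)\le\mathbb P(\Psi_\emptyset(I)\ge0)+C(K/\sqrt x+K^2x/\nu).$$
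Since $\Psi_\emptyset\le\Psi_{[K]}$, this proves the lemma. ∎

### B.5 Proof of the upper bounds in Theorems 4.1 and 4.2

**Step 1: Divide the cutoffs into blocks.** Fix $\varepsilon\in(0,1]$ and suppose $\alpha K\le\varepsilon^4$. Set
$$b=\min\Big\{\frac\nu m,\frac m{40\kappa}\Big\},\qquad x_1=\lceil K^2\varepsilon^{-4}h_-\rceil,\qquad x_{i+1}=\lceil(1+\varepsilon)x_i\rceil.$$
The *blocks* are the integer intervals $I_i=[x_i,x_{i+1})$ with $x_i\le b$. Each satisfies $\max I_i<(1+\varepsilon)x_i$.

If $\hat h\ge1$ lies in no block, then
$$\hat h<K^2\varepsilon^{-4}h_-,\qquad\text{or}\qquad \frac m{40\kappa}<\hat h\le\frac Q\kappa,\qquad\text{or}\qquad \hat h\ge h_+.$$
Lemma B.2 therefore gives
$$\mathbb E[\mathrm{FDP};\ \hat h\text{ in no block}]\le\alpha\{\log(K^2\varepsilon^{-4})+\log_+(Q/m)+C\}. \tag{3}$$

Since $\kappa x_1\ge K^2\varepsilon^{-4}$ and $\kappa b\le K/\alpha$, there are at most $C\varepsilon^{-1}(1+\log(1/(\alpha K)))$ blocks. Sum Lemma B.3 over the blocks, using the geometric growth of $x_i$ and the inequality $z(1+\log(1/z))\le2\sqrt z$ for $z\le1$. For every $B$, this gives
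$$\sum_i\mathbb P(-K\le\Psi_B(I_i)<0)\le C\varepsilon^{-1}\big(\varepsilon^2+\sqrt{\alpha K}\big)\le C\varepsilon. \tag{4}$$

If $\hat h\in I_i$, the pair $(j,k)$ contributes at most $L_{n+j,k}\mathbb 1\{r_{jk}\le\max I_i\}/(\kappa x_i)$ to the FDP. By Lemma B.1(a),
$$\mathbb E\Big[\frac{L_{n+j,k}\mathbb 1\{r_{jk}\le\max I_i\}}{\kappa x_i}\,\Big|\,\mathcal G_j\Big]\le\frac{(1+\varepsilon)\alpha}{mK}. \tag{5}$$

**Step 2: I.i.d. units.** If $\alpha K>1$, then $Q<K^2$ and $\Lambda=\log Q$, so (2) suffices. Otherwise take $\varepsilon=1$.

Call a block *active* if it contains some $h_{B,u}$. This property is $\mathcal G_j$-measurable. By Lemma B.1(b), a block that contains $\hat h$ is active.

An active block has $\Psi_{[K]}\ge-K$. If a block has $\Psi_\emptyset\ge0$, then every $h_{B,u}$ is at least its left endpoint, so no earlier block is active. Thus every active block except the first satisfies
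$$-K\le\Psi_{[K]}<0\qquad\text{or}\qquad\Psi_{[K]}\ge0>\Psi_\emptyset.$$
By (4) and Lemma B.4, the expected number of active blocks is at most
$$C+C\sum_i\Big(\frac K{\sqrt{x_i}}+\frac{K^2x_i}\nu\Big)\le C.$$
Here we used $x_1\ge K^2$ and $K^2b/\nu\le\alpha K/40$.

Summing (5) over active blocks and over pairs shows that the blocks contribute at most $C\alpha$. Together with (2) and (3), this gives $\mathrm{FDR}\le\alpha(\Lambda+C)$.

**Step 3: Exchangeable units.** The third bound of Theorem 4.2(a) follows from (2). It implies the first bound when $\alpha K>16^{-K}$. Otherwise take $\varepsilon=2^{-K}$, so that (3) is at most $CK\alpha$.

Call a block *$B$-active* if it contains $h_{B,u}$ for some $u$. As in Step 2, every $B$-active block except the first has $-K\le\Psi_B<0$. By (4), their expected number is at most $1+C\varepsilon$.

If $(j,k)$ is falsely selected and $\hat h$ lies in a block, then that block is $B$-active for some $B\ni k$. By (5), the blocks contribute at most
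$$\alpha\,2^{K-1}(1+\varepsilon)(1+C\varepsilon)\le\alpha(2^{K-1}+C).$$
This proves the first bound.

For the second bound, Lemma B.1(b) bounds the contribution of $(j,k)$ by
$$\sum_{B\ni k}\ \sum_{u=|B|}^K\frac{L_{n+j,k}\mathbb 1\{r_{jk}\le h_{B,u}\}}{\kappa(h_{B,u}\vee1)}.$$
Each term has mean at most $\alpha/(mK)$ by Lemma B.1(a). There are $\sum_{B\ni k}(K-|B|+1)=(K+1)2^{K-2}$ terms. ∎

### B.6 Proof of the lower bound in Theorem 4.1

**Step 0: Let the calibration size grow.** Fix the law of a unit and let $n\to\infty$. Almost surely,
$$\frac{mK}\alpha\,p_{jk}\to q_{jk}:=\frac{mK}\alpha\,H_k(S_{n+j,k}).$$
Let $\mathsf N(z)=\#\{(j,k):q_{jk}\le z\}$. If $\mathsf N(z)>z$ for some $z\ge0$, then BH eventually makes a selection. If also $\mathsf N(q_{jk})<q_{jk}$ for every $q_{jk}>z$, then BH eventually selects exactly $\{(j,k):q_{jk}\le z\}$. Both claims hold because the inequalities are strict. By Fatou's lemma, it suffices to bound the expected limiting FDP from below on such events.

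**Step 1: An all-null example.** This is the block construction of Nguyen and Fithian (2025). Let $\ell_K=\sum_{l\le K}1/l$ and $\beta=\min\{\alpha,m/\ell_K\}$. Make all pairs null.

A unit has type $l\in[K]$ with probability $\beta/(ml)$, and otherwise has no type. A unit of type $l$ has $l$ uniformly chosen arms with scores uniform on $(\beta(l-1)/(mK),\ \beta l/(mK))$. All other scores are uniform on $(\beta/m,1)$.

Each score is then marginally uniform on $(0,1)$, and any candidate with a type forces a selection. Hence
$$\mathrm{FDR}^*_{\rm iid}(K,m,\alpha)\ge1-(1-\beta\ell_K/m)^m\ge1-e^{-\alpha\log K}. \tag{6}$$

Let $\varepsilon=1/\log K$. By enlarging $C$, we may assume that $K$ exceeds any fixed constant. If $\min\{m,1/\alpha\}\le\varepsilon^{-6}$, then $\Lambda\le\log K+6\log\log K$ and (6) suffices. Assume from now on that $m>\varepsilon^{-6}$ and $\alpha<\varepsilon^6$.

**Step 2: Choose the scales.** Let $y_1<\dots<y_J$ be the integer powers of $1+\varepsilon$ in
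$$\{y\in[\varepsilon^{-9},\varepsilon^4Q]:\ y\le\varepsilon^9K^2\ \text{ or }\ y\ge\varepsilon^{-2}m\}.$$
The number $\Lambda$ is the $dy/y$-measure of $\{y\in[1,Q]:y\le K^2\text{ or }y\ge m\}$. The displayed set consists of at most two intervals and omits measure $O(\log(1/\varepsilon))$ from that set. So
$$\varepsilon(J-1)\ge\Lambda-C\log\log K,\qquad J\le4\varepsilon^{-2}.$$

Put $b_l=y_l/(m-1)$ if $y_l\le\varepsilon^9K^2$, and $b_l=\lfloor y_l/(m-1)\rfloor$ otherwise. With $b_0=z_0=0$, define
$$s_l=\lfloor\varepsilon^3\min\{y_l,K\}\rfloor,\qquad u_l=2\sum_{i\le l}s_i,\qquad z_l=(m-1)b_l+u_l-s_l.$$
Then $u_l\le\min\{4\varepsilon^2y_l,\ 8\varepsilon K\}$. Both $(m-1)b_l$ and $z_l$ equal $y_l(1+O(\varepsilon^2))$. Hence they increase in $l$, and
$$1-z_{l-1}/z_l\ge\varepsilon(1-C\varepsilon).$$
Also $u_J\le K/2$ and $b_J+1\le K/2$.

Let $\pi_l=\alpha(z_l-z_{l-1})/(mu_l)$. Since $u_l\ge\varepsilon^3\min\{y_l,K\}$,
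$$m\sum_l\pi_l\le\alpha\varepsilon^{-3}(2J+2\varepsilon^4Q/K)\le10\varepsilon.$$

**Step 3: Define the law of a unit.** Arms are chosen uniformly without replacement. Scores are independent and uniform on the stated intervals.

- With probability $\pi_l$, the unit is a *trigger of level $l$*. It has $u_l$ null arms with scores in $(2l-1,2l)$.
- Otherwise it draws one uniform $\xi\in[0,1)$. For every $l$, it has $\lfloor b_l+\xi\rfloor-\lfloor b_{l-1}+\xi\rfloor$ non-null arms with scores in $(2l,2l+1)$.
- In both cases, the remaining arms are *residual*: they are null, with scores in $(2J+1,2J+2)$.

A null pair of level $l$ has $q_{jk}\in(z_{l-1},z_l)$, and a non-null pair of level $l$ has $q_{jk}=z_l$. At least half the arms of every unit are residual. So the residual values $q_{jk}$ are independent and uniform on $(z_J,z_J+\lambda)$, with $\lambda\ge mK/(2\alpha)$.

**Step 4: One trigger determines the cutoff.** Fix $l<J$. With probability at least $(1-10\varepsilon)m\pi_l$, exactly one candidate is a trigger and its level is $l$. Condition on this event.

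Let $D_i$ count the non-null candidate pairs of level at most $i$. Its mean is $(m-1)b_i$. Its variance is at most $y_i$ if $y_i\le\varepsilon^9K^2$, and is zero otherwise. In the first case,
$$\mathbb P(|D_i-\mathbb ED_i|\ge s_i)\le y_i/s_i^2\le4\varepsilon^{-6}\max\{1/y_i,\ y_i/K^2\}\le4\varepsilon^3.$$
So $|D_i-\mathbb ED_i|<s_i$ for all $i$, except with probability $16\varepsilon$. By (F2), except with probability $2\alpha$, at most $v$ residual values lie in $(z_J,z_J+v]$ for every $v>0$.

On these events,
$$z_l<\mathsf N(z_l)=D_l+u_l<z_l+2s_l,$$
$$\mathsf N(z_i)=D_i+u_l<(m-1)b_i+s_i+u_{i-1}=z_i\qquad(i>l),$$
and $\mathsf N(z)<z$ for all $z>z_J$. By Step 0, the limiting FDP is at least $u_l/(z_l+2s_l)$. Summing over $l<J$,
$$\mathrm{FDR}^*_{\rm iid}\ge(1-C\varepsilon)\sum_{l<J}\frac{m\pi_lu_l}{z_l}=(1-C\varepsilon)\,\alpha\sum_{l<J}\Big(1-\frac{z_{l-1}}{z_l}\Big)\ge\alpha(\Lambda-C\log\log K).$$
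This implies the stated bound, since $1-e^{-z}\le z$. For the last assertion of the theorem, take $m=K^2$ and let $\alpha\to0$. ∎

### B.7 Proof of the lower bounds in Theorem 4.2

**Lemma B.5.** Let $B_1,\dots,B_J$ be distinct nonempty subsets of $[K]$, listed by nondecreasing size. Let $M\ge10$ be an integer. If $\alpha\le1/(2K^3M^{2J+2})$, then
$$\mathrm{FDR}^*_{\rm ex}(K,\alpha)\ge\Big(1-\frac CM\Big)\frac\alpha K\sum_{l=1}^J|B_l|.$$

*Proof.* **Step 1: Build a population.** Set
$$h_0=0,\qquad h_l=KM^l\ \ (l\ge1),\qquad H=h_J,\qquad m=KMH^2,\qquad \nu=\lceil4KH/\alpha\rceil.$$
Then $\alpha\nu\le5KH$ and $KMH/5\le\kappa\le KMH/4$. In particular, $K\le\kappa/16$.

We construct $N$ fixed units and put them in uniformly random order. Scores are distinct points of the stated intervals. Any arm not specified is non-null, with score above $2J+2$. The *special* units are:

- for each $l$, $h_l-h_{l-1}$ *triggers*, null on $B_l$ with scores in $(2l-1,2l)$;
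- for each $l$, $h_l-h_{l-1}$ further units, null on $[K]\setminus B_l$ with scores in $(2l-1,2l)$;
- $5KH$ units, null on all arms with scores in $(2J+1,2J+2)$.

Every arm thus has exactly $h_l$ nulls with score below $2l$. The number $N_0$ of special units is at most $7KH$, and
$$N_0m/N\le2\alpha m\le1/M.$$

Let $f=(m-1)/(N-N_0)\le1$. Among the other units, let $n_l$ be non-null on $B_l$ with scores in $(2l,2l+1)$. Call these their *level-$l$ pairs*. Choose $n_1,\dots,n_J$ successively so that
$$\mu_l:=f\sum_{i\le l}|B_i|n_i\in\big[\kappa(h_l+\tfrac12),\ \kappa(h_l+\tfrac12)+K\big].$$
There are enough units, because $f\sum_ln_l\le\mu_J\le2\kappa H\le m-1$.

**Step 2: Condition on one trigger.** Consider the event that exactly one candidate is special and that it is a trigger of level $l$. Its probability is at least $(h_l-h_{l-1})(m/N)(1-1/M)$. Condition on it.

The other $m-1$ candidates are a uniform sample of the non-special units. Let $D_i$ count their pairs of level at most $i$. Then $\mathbb ED_i=\mu_i$, and $\operatorname{Var}D_i\le2K\kappa h_i$ by (F3).

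Apply Chebyshev's inequality with deviation $\kappa/16$. Except with probability $512K\sum_ih_i/\kappa\le C/M$,
$$|D_i-\kappa(h_i+\tfrac12)|\le\kappa/8\qquad\text{for all }i.$$

**Step 3: Find the cutoff.** The trigger's null pairs have rank at most $h_l$. A level-$i$ pair in arm $k$ has rank
$$h_i+1-\mathbb 1\{i\ge l,\ k\in B_l\}.$$
All other candidate pairs have rank above $5KH\ge\alpha\nu$ and cannot be selected. Hence
$$R(h_l)=D_l+|B_l|\in[\kappa h_l,\ \kappa(h_l+1)).$$

For $i>l$, the ordering of the sets gives $B_i\not\subseteq B_l$. So at least a fraction $1/K$ of the level-$i$ pairs have rank $h_i+1$. Since $h_i-h_{i-1}\ge K+1$,
$$R(h_i)\le D_i+K-\frac{D_i-D_{i-1}}K\le\kappa\Big(h_i+\frac{11}{16}\Big)-\kappa<\kappa h_i,$$
$$R(h_i+1)\le D_i+K<\kappa(h_i+1).$$
These are the only possible jump points of $R$ in $(h_l,\alpha\nu]$. Therefore $\hat h=h_l$, and the FDP is at least $|B_l|/(\kappa(h_l+1))$.

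**Step 4: Sum over levels.** The events of Step 2 are disjoint for different $l$. Moreover,
$$\frac{h_l-h_{l-1}}{h_l+1}\ge1-\frac2M,\qquad \frac m{N\kappa}=\frac\alpha K\cdot\frac\nu N\ge\frac\alpha K\Big(1-\frac1M\Big).$$
Multiplying the probabilities by the FDP bounds and summing proves the lemma. ∎

*Proof of Theorem 4.2(b).* Use all nonempty subsets, whose sizes sum to $K2^{K-1}$. Let $\alpha\to0$ and then $M\to\infty$. ∎

*Proof of Theorem 4.2(c).* Fix an absolute $M$ for which the factor $1-C/M$ in Lemma B.5 is at least $1/2$. If $\alpha>(2K^3M^4)^{-2}$, then $\log(K/\alpha)\le C\log K$, and (6) gives the claim.

Otherwise, Lemma B.5 applies with
$$J=\min\Big\{2^K-1,\ 1+\Big\lfloor\frac{\log(1/\alpha)}{4\log M}\Big\rfloor\Big\}.$$
Take the $J$ largest subsets, whose average size is at least $K/2$. Then $\mathrm{FDR}^*_{\rm ex}(K,\alpha)\ge\alpha J/4$. The claim follows because $\log(1/\alpha)\ge\frac12\log(K/\alpha)$ in this case. ∎
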